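# The Sharp Threshold for the Oracle Property in Federated Learning with Abnormal Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ clients hold $n$ observations each, and that an unknown minority have gradients biased by at least $b$. Wu, Wang, Gao and Wang (2025) showed that adaptive weighting matches the estimator computed from the normal clients alone, when $b$ is fixed and $M$ is somewhat smaller than $n$. We determine how far this oracle property extends. Under their eighth-moment condition, methods based on local average gradients can attain it if and only if $M=o(n^{13})$. For unrestricted methods and $\log M=o(n)$, there is a sharp threshold at $\log M=\kappa_*nb^2/\sigma^2$, where $\sigma^2$ bounds the gradient variance. The universal constant $\kappa_*$ solves an extremal problem for subharmonic functions, and $\pi^2/4\le\kappa_*<3$. Below the threshold, the oracle property is attainable for smooth convex losses with heterogeneous data and only two moments. Above it, every method fails even for Gaussian means, and we find the exact exponent of the minimax error.

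## 1 Introduction

Federated learning lets many clients fit a common model without pooling their data. When some clients hold corrupted data, the natural benchmark is the estimator that uses the normal clients only. A method has the *oracle property* if it agrees with this benchmark to first order.

Wu et al. (2025) proved this property for their adaptive decentralized federated learning (aDFL) method, which gives small weights to clients with large gradients. Their theory has two restrictions. First, the gradient bias of each abnormal client must exceed a fixed constant $b$. Second, the number of clients must satisfy $M(\log N)^2=o(n)$, where $N=Mn$. Large networks and mildly corrupted clients fall outside this range. We ask how large $M$ can be, and how small $b$ can be, before the oracle property becomes impossible.

Our contributions are as follows. **Theoretically**, we find two exact limits. No choice of weights or number of stages takes aDFL beyond $M=o(n^{13})$, and this range is attainable with local average gradients. For arbitrary methods, the critical bias is
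$$
b=\kappa_*^{-1/2}\,\sigma\sqrt{\log M/n},\qquad 0.577<\kappa_*^{-1/2}<0.637 .
$$
The constant depends on neither the fixed dimension nor the abnormal fraction. By comparison, identifying the abnormal clients requires the constant $2\sqrt2$, which means more than nineteen times as much local data. **Algorithmically**, we reach the threshold by letting each client report an unbiased estimate of its *weighted population gradient*, with a weight designed by complex analysis.

Section 2 discusses earlier work. Section 3 sets up the model and treats methods based on average gradients. Section 4 gives the threshold and the estimator, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

**Robust federated learning.** Robust aggregation tolerates arbitrary clients (Yin et al., 2018; Tian, Li and Avella Medina, 2026). With an abnormal fraction $\varrho$ and no separation, it pays an error of order $\varrho/\sqrt n$. Under separation, one can instead remove suspicious clients (Zhang et al., 2026) or downweight them (Wu et al., 2025). The last paper is the closest to ours, and it gives sufficient conditions only.

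**Mean-shift contamination.** For Gaussian means, our problem is that of estimating an empirical null. Cai and Jin (2010) treat smoothly distributed shifts. Kotekal and Gao (2024) treat unrestricted shifts, for which a constant abnormal fraction leads to an error of order $(n\log M)^{-1/2}$. Diakonikolas et al. (2026) consider other known noise laws. The preprint arXiv:2612.13478 studies the recovery of separated blocks of a Gaussian mixing distribution, at rates that depend on the gap.

**Functional estimation.** We borrow several tools. Deriving two-point lower bounds by duality goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis. Unbiased estimation of polynomial approximations appears in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We also use Hoeffding's (1948) decomposition, Le Cam's device of discretizing a pilot estimator, the window of van der Maas (1954), and Hörmander's $\bar\partial$ method.

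To our knowledge, earlier work does not locate the point at which full efficiency is lost, even for Gaussian data.

## 3 Full-Batch Federated Learning

We write $|\cdot|$ for the Euclidean norm and use dots for derivatives in $\theta$. Positive constants $c,C$ do not depend on $n$ and may change between uses. The dimension $p$ is fixed, and $M\to\infty$ as $n\to\infty$.

### 3.1 Problem Description

Client $m$ holds $Y_{m1},\dots,Y_{mn}$. Its loss is $\mathcal L_m(\theta)=n^{-1}\sum_i\ell(Y_{mi};\theta)$, and its population gradient is $g_m(\theta)=\mathbb E_m\dot\ell(Y;\theta)$. The unknown set $\mathcal A$ of abnormal clients has at most $\varrho M$ members, for a fixed $\varrho\in(0,1/2)$. The oracle estimator $\hat\theta_{\rm or}$ minimizes $\mathcal L_{\rm or}=M^{-1}\sum_{m\notin\mathcal A}\mathcal L_m$ over $\Theta$.

**Condition 1 (Parameter space).** The set $\Theta\subset\mathbb R^p$ is compact and convex, and it contains a ball of fixed radius around the target $\theta_0$.

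**Condition 2 (Sampling).** All observations are independent, and those of one client share a law.

**Condition 3 (Convexity).** Each $\ell(y;\cdot)$ is convex. For $m\notin\mathcal A$, $g_m(\theta_0)=0$ and $\mathbb E_m\ddot\ell(Y;\theta_0)\succeq\lambda_{\min}I$, where $\lambda_{\min}>0$.

**Condition 4 (Smoothness).** Both $\dot\ell(y;\cdot)$ and $\ddot\ell(y;\cdot)$ are $L(y)$-Lipschitz. For every $m$, $\mathbb E_mL^2\le L_{\max}^2$ and $\operatorname{Cov}_m\dot\ell(Y;\theta_0)\preceq\sigma^2I$.

**Condition 5 (Bias).** For $m\in\mathcal A$, $|g_m(\theta_0)|\ge b$.

These conditions follow Wu et al. (2025), except that two moments replace eight and $b=b_n$ may vanish. The laws may vary with $m$ and $n$, while all constants other than $b$ are fixed. Estimators may use these constants and $b$. We say that $\hat\theta$ has the **oracle property** if $\sqrt N|\hat\theta-\hat\theta_{\rm or}|\to0$ in probability, uniformly over the models under consideration.

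Our lower bounds use the *location loss* $\ell(y;\theta)=|\theta-y|^2/2$, with $\Theta$ a ball centered at zero. The *Gaussian location model* adds that each client's law is normal with covariance $\sigma^2I$.

As in Wu et al. (2025), all clients follow the protocol. Medians and averages can therefore be computed exactly by relaying messages over any strongly connected network. Our lower bounds allow unlimited communication.

### 3.2 The Limit of Full-Batch Methods

Call an estimator *full-batch* if it uses the data only through the maps $\theta\mapsto\dot{\mathcal L}_m(\theta)$. This covers aDFL with any weight function, any deterministic tuning and any number of stages.

**Theorem 1 (Full-batch threshold).** *Fix $b>0$. Assume Conditions 1–5 and $\sup_{m,\theta}\mathbb E_m|\dot\ell(Y;\theta)-g_m(\theta)|^8\le C_{\max}^8$.*

*(a) If $M=o(n^{13})$, some full-batch estimator has the oracle property.*

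*(b) Take the location loss, with $\Theta$ and $C_{\max}$ sufficiently large. If $\limsup M/n^{13}>0$, no full-batch estimator has the oracle property.*

The obstruction is that, with probability about $n^{-7}$, one large observation makes a normal client's average look abnormal. Discarding such clients creates a bias of order $n^{-7}$, and so can keeping them. To go further, a method must look inside the local samples.

## 4 The Sharp Threshold

### 4.1 An Extremal Problem

Let $S=\{x\in\mathbb R:|x|\ge1\}$, and let $Q(z)=\frac12\operatorname{dist}(z,S\cup\{0\})^2$ for $z\in\mathbb C$. For $\kappa>0$, call a subharmonic function $v$ on $\mathbb C$ *admissible* if
$$
v\le\kappa/2+Q\ \text{ on }\mathbb C,\qquad v\le0\ \text{ on }S .
$$
Define
$$
r_*(\kappa)=\sup\{v(0):v\text{ admissible}\},\qquad \kappa_*=\sup\{\kappa:r_*(\kappa)=\kappa/2\}.
$$
One may think of $v$ as the rescaled logarithm of a trust weight, with normal clients at $0$ and abnormal clients on $S$. The first constraint controls variance and the second controls bias. We compare $r_*$ with the explicit function
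$$
r_0(\kappa)=\int_0^1\Big(\kappa-\frac{\pi^2t^2}{4}\Big)_+^{1/2}dt=
\begin{cases}\kappa/2,&\kappa\le\pi^2/4,\\[2pt]
\frac12\sqrt{\kappa-\frac{\pi^2}4}+\frac\kappa\pi\arcsin\frac{\pi}{2\sqrt\kappa},&\kappa>\pi^2/4.\end{cases}
$$

**Proposition 1.** *We have $r_0(\kappa)\le r_*(\kappa)\le\min\{\kappa/2,\ r_0(\kappa+1/8)\}$. Moreover, $r_*(\kappa)=\kappa/2$ exactly when $\kappa\le\kappa_*$, and $\pi^2/4\le\kappa_*<3$.*

### 4.2 The Threshold and the Minimax Exponent

Write $s=nb^2/\sigma^2$ and $\mu=\sqrt s$.

**Theorem 2 (Threshold for the oracle property).**

*(a) Assume Conditions 1–5 and $\log M=o(n)$. If $\limsup(\log M)/s<\kappa_*$, some estimator has the oracle property.*

*(b) Suppose that $b$ is bounded and $\limsup(\log M)/s>\kappa_*$. In the Gaussian location model with $\Theta$ sufficiently large, no estimator has the oracle property. No estimator is even uniformly $\sqrt N$-consistent.*

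For fixed $b$, part (a) replaces $M(\log N)^2=o(n)$ by $\log M=o(n)$. Together, the two parts show that unknown, heterogeneous and heavy-tailed noise has the same threshold as known Gaussian noise.

Consider also a Gaussian model in which a fixed fraction of clients are shifted by exactly $b$. The largest noise among the local means is about $\sigma\sqrt{2\log M/n}$, so the two groups overlap once $(\log M)/s>1/8$. The oracle property thus persists far beyond the range where the clients can be classified without error.

**Theorem 3 (Minimax exponent).** *Suppose that $\log M=o(n)$ and $(\log M)/s\to\kappa\in(0,\infty)$. Fix $\varepsilon>0$.*

*(a) Under Conditions 1–5, some estimator satisfies $|\hat\theta-\theta_0|\le\sigma n^{-1/2}e^{-(r_*(\kappa)-\varepsilon)s}$ with probability tending to one uniformly.*

*(b) Every estimator satisfies $|\hat\theta-\theta_0|\ge\sigma n^{-1/2}e^{-(r_*(\kappa)+\varepsilon)s}$ with probability at least $1/2-o(1)$ in some Gaussian location model.*

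The minimax error is therefore $\sigma n^{-1/2}M^{-r_*(\kappa)/\kappa+o(1)}$. The exponent of $M$ equals $-1/2$ up to $\kappa_*$ and is strictly worse afterwards. By Proposition 1, $r_*(\kappa)=\sqrt\kappa+O(\kappa^{-1/2})$ for large $\kappa$.

### 4.3 The Debiased Weighted Estimator

The estimator uses the following weight.

**Lemma 1 (Weight function).** *Fix $\kappa>0$ and $0<r<r_*(\kappa)$, and put $\Delta=\kappa/2-r_*(\kappa)$. There are $\eta\in(0,1/10)$ and $c>0$ with the following property. Let $\beta=1-\eta$ and $D(\zeta)=\operatorname{dist}(\zeta,\beta\mu S\cup\{0\})$. For all large $\mu$, some even entire function $f$, real on $\mathbb R$, satisfies*

1. *$|f(\zeta)|\le2\exp\{\Delta s+(1-\eta)D(\zeta)^2/2-c|\zeta|^2\}$ on $\mathbb C$;*
2. *$|f(\zeta)-1|\le\exp\{(\Delta-c)s+(1-\eta)|\zeta|^2/2\}$ on $\mathbb C$;*
3. *$|f(\zeta)-1|\le e^{-cs}$ for $|\zeta|\le\sqrt\mu$;*
4. *$|f(x)|\le e^{-rs-cx^2}$ for real $x$ with $|x|\ge\beta\mu$.*

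From now on we rescale so that $\sigma=1$. Define the entire map $F(z)=z\,f\big((\sum_jz_j^2)^{1/2}\big)$ on $\mathbb C^p$. Let $P$ be its Taylor polynomial at zero of degree $k=\lceil\sqrt{ns}\rceil$. We use this construction when $s\asymp\log M=o(n)$, so that $s\ll k\ll n$.

For a polynomial $G$ of degree at most $n$, there is a unique symmetric function of $\xi_1,\dots,\xi_n$ that is affine in each argument and equals $G(x)$ when all arguments equal $x$. Let $U_m[G]$ be its value at $\xi_i=\sqrt n\,\dot\ell(Y_{mi};\theta)$. This U-statistic is unbiased for $G(u_m)$, where $u_m=\sqrt n\,g_m(\theta)$.

Let $\hat u_m$ be the coordinatewise median of means of the $\xi_i$, with $\lceil C\log M\rceil$ blocks. For large constants $C$ and $R$, define the score
$$
\Psi(\theta)=\frac1{M\sqrt n}\sum_{m=1}^MU_m[P]\,\mathbf 1\{|\hat u_m|\le2R\mu\}.\tag{4.1}
$$
The indicator only removes distant clients, for which $P$ does not approximate $F$. We find an approximate zero of $\Psi$ as follows.

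**Algorithm 1 (Shrinking lattice search).** The inputs are a score $\Psi$, radii $d_0$ and $d_*$, and a small constant $c_0$. Put $d_j=2^{-j}d_0$.

1. Let $\theta^{(0)}$ be the coordinatewise median of the minimizers of the $\mathcal L_m$.
2. While $d_j>d_*$, let $\theta^{(j+1)}$ minimize $|\Psi|$ over the points of $c_0d_j\mathbb Z^p\cap\Theta$ within $2d_j$ of $\theta^{(j)}$. Stop if there are none.
3. Return the last iterate.

With the radii chosen in Appendix C, the algorithm needs one median and $O(\log M)$ network averages.

## 5 Conclusion

We have located the limit of the oracle property, both for full-batch methods such as aDFL and for arbitrary methods. Several questions remain. First, we have a variational formula and bounds for $\kappa_*$, but no closed form, and we do not decide the critical case. Second, the matching upper bound assumes $\log M=o(n)$. Third, the weight in Lemma 1 comes from an existence theorem, so a practical version of the estimator needs further work.

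## Appendix A: The Extremal Problem

We use two standard facts (see Ransford, 1995). First, the upper semicontinuous regularization of a locally bounded-above supremum of subharmonic functions is subharmonic. Second, suppose a subharmonic $v$ is at most $B\ge0$ on a unit disc centered at $x_0$, and is nonpositive on one radius. The harmonic measure of the slit disc then gives
$$
v(z)\le2B|z-x_0|^{1/2}\quad\text{on that disc.}\tag{A.1}
$$

Hence all admissible functions are at most $C\operatorname{dist}(z,S)^{1/2}$ near $S$, and their regularized supremum $v_*$ is admissible. It is even, and $v_*(0)=r_*(\kappa)$. If $v_*(0)<\kappa/2$, then $v_*<\kappa/2$ on a small closed disc around zero. Its Poisson modification on that disc is admissible, so by maximality $v_*$ is harmonic near zero.

**Lemma 2.** *Let $F_n$ be entire functions on $\mathbb C$, let $s\to\infty$, and put $v_n(z)=s^{-1}\log|F_n(\mu z)|$. Suppose $v_n\le\kappa/2+Q+o(1)$ locally uniformly on $\mathbb C$, and $v_n\le o(1)$ locally uniformly on $S\setminus\{\pm1\}$. Then $\limsup v_n(z_n)\le r_*(\kappa)$ whenever $z_n\to0$.*

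*Proof.* Let $w_j$ be the regularization of $\sup_{n\ge j}v_n$. These functions decrease to a limit $w\le\kappa/2+Q$, which is subharmonic or identically $-\infty$. Applying (A.1) to $v_n-o(1)$ gives $w(z)\le C|z-x_0|^{1/2}$ on the unit disc around each $x_0\in S\setminus\{\pm1\}$. Thus $w\le0$ on all of $S$, and $w(0)\le r_*(\kappa)$. Upper semicontinuity gives $\limsup v_n(z_n)\le w_j(0)$ for every $j$. ∎

### A.1 Proof of Lemma 1

*Step 1: creating slack.* Choose $\eta$ so small that $r_1:=(1-6\eta)\beta^2r_*(\kappa)>r$. Put $Q_\beta(z)=\beta^2Q(z/\beta)$ and
$$
V(z)=(1-6\eta)\beta^2\{v_*(z/\beta)-r_*(\kappa)\}-\eta\operatorname{Re}z^2 .
$$
Then $V$ is subharmonic and $V(0)=0$. Since $-\operatorname{Re}z^2=2(\operatorname{Im}z)^2-|z|^2\le4Q_\beta-|z|^2$,
$$
V\le(1-6\eta)\Delta+(1-2\eta)Q_\beta-\eta|z|^2.\tag{A.2}
$$
Near zero, $V\le\Lambda|z|^2/2$ for some $\Lambda>0$. If $\Delta>0$, this holds because $V$ is even and harmonic there. If $\Delta=0$, it holds on all of $\mathbb C$ with $\Lambda=1-2\eta$, and we take this value.

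*Step 2: making the function quadratic near zero.* Let $W$ be the regularization of
$$
\sup_{|a|\le\delta}\Big\{V(z-a)+\tfrac\Lambda2\big(|z|^2-|z-a|^2\big)\Big\}.
$$
The added term is affine in $z$, so $W$ is subharmonic. For a small fixed $\delta$, we claim that
$$
W(z)=\Lambda|z|^2/2\quad\text{for }|z|\le\delta,\tag{A.3}
$$
$$
W(z)\le B(z):=\Delta+(1-\eta)Q_\beta(z)-\eta|z|^2/2\quad\text{on }\mathbb C,\tag{A.4}
$$
$$
W(z)\le-r-\eta|z|^2/2\quad\text{if }\operatorname{dist}(z,\beta S)<\delta.\tag{A.5}
$$

For (A.3), take $a=z$ for the lower bound and use the quadratic bound on $V$ for the upper bound.

For (A.4) on $|z|\ge\beta/2$, the shift and the affine term change the right side of (A.2) by at most $C\delta|z|^2\le\eta|z|^2/2$. On $|z|\le\beta/2$ they change it by at most $C\delta$, which is below $6\eta\Delta$ if $\Delta>0$. If $\Delta=0$, then $W\le\Lambda|z|^2/2=B$ on this disc.

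Near $\beta S$, (A.1) gives $W\le-r_1+C\sqrt\delta-(\eta-C\delta)|z|^2$, which proves (A.5).

*Step 3: passing to an entire function.* We use Theorem 4.4.2 of Hörmander (1990). For subharmonic $\phi$ on $\mathbb C$, if $\int|g|^2e^{-\phi}<\infty$, then $\bar\partial q=g$ has a solution with
$$
\int|q|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\phi}.
$$
Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to one on $|z|\le\delta/2$, and supported in $|z|\le\delta$. Take $g=\bar\partial\chi$ and $\phi=2sW$. By (A.3), the right side is at most $Ce^{-2c_1s}$ for some $c_1>0$.

The function $f_0=\chi-q$ is entire. Let $\mathcal D_z$ be the disc of radius $1/\{s(1+|z|)\}$ around $z$. The mean value property and Cauchy–Schwarz give, for $j\in\{0,1\}$,
$$
|f_0(z)-j|\le\sup_{\mathcal D_z}|\chi-j|+Cs(1+|z|)^3e^{-c_1s}\sup_{\mathcal D_z}e^{sW}.
$$
The right sides of (A.3)–(A.5) vary by $O(1/s)$ on $\mathcal D_z$. Also, $Cs(1+|z|)^3e^{-c_1s}\le e^{-c_1s/2+s\eta|z|^2/4}$ for large $s$. The four properties of $f(\zeta)=f_0(\zeta/\mu)$ now follow.

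1. Take $j=0$ and use (A.4). The cutoff term vanishes unless $|z|\le2\delta$, where $(1-\eta)Q_\beta\ge\eta|z|^2/4$.
2. Take $j=1$ and use (A.4). The cutoff term vanishes unless $|z|\ge\delta/4$, where $e^{-cs+s(1-\eta)|z|^2/2}\ge2$ for small $c$.
3. Take $j=1$ and use (A.3). For $|z|\le\mu^{-1/2}$, the cutoff term vanishes and $sW\le\Lambda\mu/2=o(s)$.
4. Take $j=0$ and use (A.5).

Finally, replace $f$ by the average of $f(\pm\zeta)$ and $\overline{f(\pm\bar\zeta)}$. This preserves all four bounds. ∎

### A.2 Proof of Proposition 1

*Lower bound.* Let $T=\mu\sqrt\kappa$, $J=\lceil\mu\rceil$ and $t_j=\pi\mu j/(2J)$. Define
$$
H(\omega)=\prod_{1\le j\le J,\ t_j^2\le T^2-1}\cosh^2\Big(\frac{\mu}{2J}\sqrt{T^2-t_j^2-\omega^2}\Big).
$$
This function is entire of exponential type at most $\mu$, and it is nonnegative on $\mathbb R$. For real $\omega$,
$$
\log H(\omega)\le\frac\mu J\sum_{j=1}^J(T^2-\omega^2-t_j^2)_+^{1/2}\le\frac2\pi\int_0^\infty(T^2-\omega^2-t^2)_+^{1/2}dt=\frac{(T^2-\omega^2)_+}2 .
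$$
For $|\omega|\le1$, the bound $\cosh x\ge e^x/2$ and a Riemann sum give $\log H(\omega)\ge s\,r_0(\kappa)-o(s)$. Put
$$
F_n(\zeta)=\int_{-T}^TH(\omega)\Big(\frac{\sin\omega}\omega\Big)^2e^{i\omega\zeta}d\omega .
$$
Then $|F_n(x+iy)|\le\pi e^{(T^2+y^2)/2}$ and $F_n(0)\ge e^{sr_0(\kappa)-o(s)}$. For real $|x|\ge\mu+2$, the same integral over $\mathbb R$ vanishes by the Paley–Wiener theorem, so $|F_n(x)|\le2/T$. Since $(\operatorname{Im}z)^2\le2Q(z)$, Lemma 2 gives $r_*(\kappa)\ge r_0(\kappa)$.

*Upper bound.* Clearly $r_*(\kappa)\le\kappa/2$. Take $0<r<r_*(\kappa)$ and $f$ from Lemma 1. By property 1,
$$
|f(\zeta)e^{\zeta^2/2}|\le2e^{\Delta s+(D(x)^2+x^2)/2},\qquad\zeta=x+iy.
$$
Apply the three-lines theorem on the strips $\beta\mu/4\le|x|\le3\beta\mu/4$. It replaces $(D(x)^2+x^2)/2$ by the chord $\beta\mu|x|/2-\beta^2s/16$, which is at most $x^2/2+s/16$. Outside the strips, $D(x)\le\mu/4$. Hence
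$$
|f(x+iy)|\le2e^{\Delta s+s/16+y^2/2},
$$
with an additional factor $e^{-cx^2}$ when $|x|\ge\mu$.

Now let $T^2=(\kappa+1/8)s$ and $B_0=C\mu e^{-rs}$. Shifting the contour in the Fourier integral gives $|\hat f(\omega)|\le B_0e^{(T^2-\omega^2)/2}$. The even entire function $H(\omega)=\int_{-\mu}^\mu f(x)e^{-i\omega x}dx$ differs from $\hat f$ by $O(e^{-rs})$ on $\mathbb R$, by property 4. After enlarging $C$, we have $|H(\omega)|\le B_0e^{(T^2-\omega^2)_+/2}$. We claim that
$$
|H(\omega)|\le B_0e^{s\,r_0(\kappa+1/8)}\quad\text{for real }\omega.\tag{A.6}
$$

Put $a=\pi\mu/2$. The claim is immediate if $T\le a$. Otherwise let $\omega_0^2=T^2-a^2$. For $|\omega|\ge\omega_0$, the claim follows from $a^2/2=s\,r_0(\pi^2/4)$.

For $|\omega|<\omega_0$, consider the entire function $G(t)=H\big((t^2+\omega_0^2)^{1/2}\big)$. The product $G(t)e^{i\mu t}$ is bounded in the upper half-plane, and $|G(t)|\le B_0e^{(a^2-t^2)_+/2}$ on $\mathbb R$. With $y=(\omega_0^2-\omega^2)^{1/2}$, the Poisson inequality at $iy$ gives
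$$
\log\frac{|H(\omega)|}{B_0}\le\mu y+\frac1{2\pi}\int_{-a}^a\frac{y(a^2-t^2)}{t^2+y^2}dt=\frac{\mu y}2+\frac{a^2+y^2}\pi\arctan\frac ay=s\,r_0\Big(\frac{a^2+y^2}s\Big).
$$
Since $a^2+y^2\le T^2$, this proves (A.6).

Use (A.6) for $|\omega|\le T$ and the Gaussian bound on $\hat f$ elsewhere. With property 3, this gives
$$
1/2\le|f(0)|\le\int|\hat f|\le Cs\,e^{s\{r_0(\kappa+1/8)-r\}}.
$$
Letting $s\to\infty$ and then $r\uparrow r_*(\kappa)$ proves the upper bound.

*The constant.* The function $r_*$ is nondecreasing. If $v$ is admissible for $\kappa'>\kappa$, then $v-(\kappa'-\kappa)/2$ is admissible for $\kappa$. Hence $\kappa/2-r_*(\kappa)$ is nondecreasing and continuous, and its zero set is $(0,\kappa_*]$. The lower bound gives $\kappa_*\ge\pi^2/4$. Finally, $r_*(3)\le r_0(25/8)<1.495$, so $\kappa_*<3$. ∎

## Appendix B: Lower Bounds

### B.1 Proofs of Theorems 2(b) and 3(b)

**Lemma 3.** *Let $s\to\infty$, fix $0<\kappa\le\liminf(\log M)/s$ and $r>r_*(\kappa)$, and put $h=M^{-1/2}e^{(\kappa/2-r)s}$. There is a constant $R$ with the following property. Every estimator has error at least $h/\sqrt n$, with probability at least $1/2-o(1)$, in some Gaussian location model whose means have norm at most $Rb$.*

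*Proof.* Place all means on the first coordinate axis. By sufficiency, client $m$ is then represented by one observation from $N(u_m,1)$, where $u_m$ is $\sqrt n$ times its mean. Note that $h\to0$.

Let $\varphi_u$ be the $N(u,1)$ density, and write $\varphi_\nu=\int\varphi_u\,\nu(du)$. Let $S_R=\{u\in\mathbb R:\mu+1\le|u|\le R\mu\}$, and let $\gamma$ be uniform on the integers in $S_R$. Put
$$
a=\varrho/s,\qquad w=\varphi_h+\varphi_{-h}+2a\varphi_\gamma .
$$

*Step 1: approximating a shift by distant components.* We claim that, for some $R$ and all large $n$,
$$
\varphi_h-\varphi_{-h}=\varphi_\nu+e,\qquad|\nu|(S_R)\le a,\qquad\int e^2/w\le a^2/M,\tag{B.1}
$$
where $\nu$ is a signed measure on $S_R$.

Otherwise, (B.1) fails along a subsequence with $R=R_n\to\infty$ and $R_n\le\mu$. The functions $\varphi_\nu+e$ allowed in (B.1) form a convex subset of $L^2(1/w)$ with nonempty interior. The separation theorem gives a nonzero $\psi\in L^2(w)$ such that the entire function $F_n(\zeta)=\int\psi\varphi_\zeta$ satisfies
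$$
F_n(h)-F_n(-h)\ge a\Big\{\sup_{S_R}|F_n|+M^{-1/2}\|\psi\|_{L^2(w)}\Big\}.
$$
Scale $\psi$ so that the expression in braces equals $M^{-1/2}e^{\kappa s/2}$. Then
$$
\sup_{S_R}|F_n|\le e^{o(s)},\qquad\|\psi\|_{L^2(w)}\le e^{\kappa s/2},\qquad F_n(h)-F_n(-h)\ge ahe^{rs}.
$$
By the mean value theorem and Cauchy's estimate, $|F_n(\zeta_n)|\ge ae^{rs}/2$ for some $|\zeta_n|\le2$.

Let $u$ be $h$ or an integer in $S_R$. Then $w\ge a\varphi_u/(R\mu)$. Since $\int|\varphi_\zeta|^2/\varphi_u=e^{|\zeta-u|^2}$, Cauchy–Schwarz gives
$$
|F_n(\zeta)|\le(R\mu/a)^{1/2}e^{\kappa s/2+|\zeta-u|^2/2}.
$$
Minimizing over $u$ verifies the remaining hypothesis of Lemma 2. That lemma, with $z_n=\zeta_n/\mu$, gives $r\le r_*(\kappa)$. This contradiction proves (B.1).

*Step 2: two indistinguishable populations.* Since $w$ is even, we may replace $\nu$ and $e$ by their odd parts. The positive and negative parts $\nu_+,\nu_-$ then have equal mass. Define probability measures
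$$
\pi_\pm=Z^{-1}(\delta_{\pm h}+\nu_\mp+a\gamma),
$$
which have the same normalizer $Z\ge1$.

Draw the $u_m$ independently from $\pi_\pm$, and let the target be $\pm h/\sqrt n$. A client with $u_m\in S_R$ has bias at least $b$. Each client is of this kind with probability at most $3a/2$. By Markov's inequality, $|\mathcal A|\le\varrho M$ with probability $1-O(1/s)$.

The marginal densities $p_\pm=\varphi_{\pi_\pm}$ satisfy $p_+-p_-=e/Z$ and $p_++p_-\ge w/Z$. Hence $\int(\sqrt{p_+}-\sqrt{p_-})^2\le a^2/M$, and the two product laws are within $a=o(1)$ in total variation. The targets are $2h/\sqrt n$ apart, so the two probabilities of an error at least $h/\sqrt n$ sum to at least $1-o(1)$. ∎

Theorem 3(b) follows by taking $r=r_*(\kappa)+\varepsilon/2$.

For Theorem 2(b), pass to a subsequence on which $(\log M)/s\ge\kappa>\kappa_*$. We may assume $s\to\infty$, since raising $b$ so that $s$ diverges slowly only shrinks the class of models. Take $r\in(r_*(\kappa),\kappa/2)$. Then $\sqrt N\,h/\sqrt n\to\infty$, whereas the oracle estimator has error $O_p(N^{-1/2})$. ∎

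### B.2 Proof of Theorem 1(b)

Let $Z\sim N(0,I/2)$, and add independent scalar terms to its first coordinate as follows.

In the first population, every client is normal and
$$
Y=Z+bn\cdot\mathrm{Poisson}(n^{-8}).
$$
The target has first coordinate $bn^{-7}$, and each local mean is distributed as $\bar Z+b\cdot\mathrm{Poisson}(n^{-7})$.

In the second population, the target is zero. For each client, independently draw the first arrival time $T_m$ of a Poisson process of rate $n^{-7}$. If $T_m>1$, the client is normal and $Y=Z$. Otherwise it is abnormal and
$$
Y=Z+b+bn\cdot\mathrm{Poisson}\{(1-T_m)n^{-8}\}.
$$

All these laws have bounded eighth moments, and covariance at most $I$ for large $n$. Abnormal clients have bias at least $b$, and their expected fraction is at most $n^{-7}$. So the conditions hold with probability tending to one.

By the strong Markov property, each local mean in the second population is also distributed as $\bar Z+b\cdot\mathrm{Poisson}(n^{-7})$. Since $\dot{\mathcal L}_m(\theta)=\theta-\bar Y_m$, a full-batch estimator has the same law in both populations.

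Along a subsequence, $\sqrt N\,bn^{-7}$ is bounded away from zero. Consider the event that the first coordinate of the estimator exceeds $bn^{-7}/2$. By Lyapunov's central limit theorem, the oracle property would give this event probability at least $1/2+c$ in the first population and at most $1/2-c$ in the second. This is a contradiction. ∎

## Appendix C: Upper Bounds

### C.1 Analysis of Algorithm 1

**Lemma 4.** *Assume Conditions 1–4, and let $\varepsilon_n\to0$. Suppose the following holds for each fixed $K$, uniformly over models and deterministic $\theta$ with $|\theta-\theta_0|\le K/\sqrt n$. Outside an event of probability $O(1/M)$,*
$$
|\Psi(\theta)-\dot{\mathcal L}_{\rm or}(\theta)|\le\varepsilon_n|\theta-\theta_0|+X_\theta,\qquad\text{where }X_\theta\ge0,\ \ \mathbb EX_\theta=O(e_n).\tag{C.1}
$$
*Let $K_n\to\infty$ sufficiently slowly. Run Algorithm 1 with $d_0=C/\sqrt n$ for large $C$, and with $d_*=N^{-1/2}/K_n+K_n^{2p+1}e_n$. Then $|\hat\theta-\hat\theta_{\rm or}|\le d_*$ with probability tending to one uniformly.*

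*Proof.* Conditions 3 and 4 and Chebyshev's inequality show that, with probability tending to one, $\ddot{\mathcal L}_{\rm or}$ has eigenvalues in $[\lambda_{\min}/4,2L_{\max}]$ on a fixed ball around $\theta_0$. Also $\dot{\mathcal L}_{\rm or}(\theta_0)=O_p(N^{-1/2})$. By convexity, with probability tending to one, $|\hat\theta_{\rm or}-\theta_0|\le K_nN^{-1/2}$ and
$$
\tfrac14\lambda_{\min}|\theta-\hat\theta_{\rm or}|\le|\dot{\mathcal L}_{\rm or}(\theta)|\le2L_{\max}|\theta-\hat\theta_{\rm or}|\quad\text{on that ball.}\tag{C.2}
$$

The same argument puts the minimizer of a normal client within $K_0/\sqrt n$ of $\theta_0$, with probability arbitrarily close to one for large $K_0$. Clients are independent and $\varrho<1/2$. So a strict majority of all minimizers lie in this ball with probability tending to one, and then $|\theta^{(0)}-\hat\theta_{\rm or}|\le d_0$.

For each $j$ with $d_j>d_*$, let $\mathcal G_j$ consist of the points of $c_0d_j\mathbb Z^p$ within $3d_j+K_nN^{-1/2}$ of $\theta_0$. This radius is at most $\min\{4K_n^2d_j,4d_0\}$. The sets $\mathcal G_j$ are deterministic, each has $O(K_n^{2p})$ points, and there are $O(\log M)$ of them.

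Choose $K_n$ so that $K_n^2\varepsilon_n\to0$ and $K_n^{2p}(\log M)/M\to0$. By (C.1) and Markov's inequality, $|\Psi-\dot{\mathcal L}_{\rm or}|\le c_0d_j$ on every $\mathcal G_j$, except with probability
$$
CK_n^{2p}\sum_j(e_n/d_j+1/M)\le CK_n^{2p}\{e_n/d_*+(\log M)/M\}=o(1).
$$

On these events, suppose $|\theta^{(j)}-\hat\theta_{\rm or}|\le d_j$. Every candidate at step $j$ lies in $\mathcal G_j$, and one lies within $\sqrt p\,c_0d_j$ of $\hat\theta_{\rm or}$. By (C.2),
$$
\tfrac14\lambda_{\min}|\theta^{(j+1)}-\hat\theta_{\rm or}|\le(2L_{\max}\sqrt p+2)c_0d_j .
$$
For small $c_0$, this gives $|\theta^{(j+1)}-\hat\theta_{\rm or}|\le d_{j+1}$. Induction completes the proof. ∎

### C.2 Proof of Theorem 1(a)

Take $\Psi(\theta)=M^{-1}\sum_m\dot{\mathcal L}_m(\theta)\mathbf 1\{|\dot{\mathcal L}_m(\theta)|\le b/2\}$, for which Algorithm 1 is full-batch. Put $\zeta_m=\dot{\mathcal L}_m(\theta)-g_m(\theta)$.

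Let $|\theta-\theta_0|\le K/\sqrt n$ with $n$ large. A normal client is dropped, or an abnormal client kept, only if $|\zeta_m|\ge b/4$. In either case $|\dot{\mathcal L}_m(\theta)|\le2|\zeta_m|$. The inequality of Fuk and Nagaev (1971), applied to each coordinate, gives
$$
\mathbb P(|\zeta_m|\ge t)\le Cn^{-7}t^{-8}+Ce^{-cnt^2}.
$$
Hence $\mathbb E|\zeta_m|\mathbf 1\{|\zeta_m|\ge b/4\}=O(n^{-7})$, and (C.1) holds with $e_n=n^{-7}$. This is $o(N^{-1/2})$ when $M=o(n^{13})$, so Lemma 4 gives the result. ∎

### C.3 Proofs of Theorems 2(a) and 3(a)

Assume $s\asymp\log M=o(n)$, and take any $\kappa,r$ as in Lemma 1. We show that the score (4.1) satisfies (C.1) with $\varepsilon_n=Ce^{-cs}$ and
$$
e_n=n^{-1/2}\big\{e^{-rs}+e^{(\Delta-c)s}M^{-1/2}+M^{-1}\big\}.\tag{C.3}
$$
Fix $\theta$ with $|\theta-\theta_0|\le K/\sqrt n$. Normal clients then have $|u_m|\le L_{\max}\sqrt n|\theta-\theta_0|=O(1)$. Abnormal clients have $|u_m|\ge\mu-O(1)\ge\beta\mu$.

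*Step 1: a variance bound that uses two moments.* Put $\tau=1+\eta/2$. For an entire map $G$ and $u\in\mathbb R^p$, define
$$
\|G\|_u^2=\sum_\alpha\frac{\tau^{|\alpha|}|\partial^\alpha G(u)|^2}{\alpha!}=(\pi\tau)^{-p}\int_{\mathbb C^p}|G(z)|^2e^{-|z-u|^2/\tau}dz .
$$
If $G$ is a polynomial of degree at most $k$, the uniqueness in the definition of $U_m$ gives
$$
U_m[G]=\sum_{j\le k}\frac1{j!\binom nj}\sum_{i_1<\dots<i_j}G^{(j)}(u_m)[\xi_{i_1}-u_m,\dots,\xi_{i_j}-u_m].
$$
Terms with different index sets are orthogonal. Condition 4 gives $\operatorname{Cov}(\xi_i)\preceq n\tau_nI$ with $\tau_n\to1$. The squared Hilbert–Schmidt norm of $G^{(j)}$ is $j!\sum_{|\alpha|=j}|\partial^\alpha G|^2/\alpha!$. Since $k=o(n)$, for large $n$ we obtain
$$
\mathbb E|U_m[G]|^2\le\sum_{j\le k}\Big(\frac{n\tau_n}{n-k}\Big)^j\sum_{|\alpha|=j}\frac{|\partial^\alpha G(u_m)|^2}{\alpha!}\le\|G\|_{u_m}^2.\tag{C.4}
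$$

*Step 2: norms of $F$.* Write $z=x+iy\in\mathbb C^p$ and $\zeta^2=\sum_jz_j^2$. Then $|\zeta|\le|z|$ and $\operatorname{Re}\zeta^2=|x|^2-|y|^2$, so $|\operatorname{Re}\zeta|\le|x|$. Property 2 and $(1-\eta)\tau<1$ give
$$
\|F-\mathrm{id}\|_u\le Ce^{(\Delta-c)s}\quad\text{for }|u|=O(1).\tag{C.5}
$$

Now let $|u|\ge\beta\mu$. The function $\Gamma(t)=t^2+D(t)^2$ is nondecreasing on $[0,\infty)$, because $D$ is 1-Lipschitz and $D(t)\le t$. Therefore
$$
D(\zeta)^2=\Gamma(|\operatorname{Re}\zeta|)-\operatorname{Re}\zeta^2\le D(|x|)^2+|y|^2\le|z-u|^2 .
$$
Also $|\zeta|^2\ge|x|^2-|y|^2\ge|u|^2/2-|z-u|^2$. We may take $c\le\eta/4$ in property 1, which then gives
$$
|F(z)|\le2|z|\exp\{\Delta s+(1-\eta/2)|z-u|^2/2-c|u|^2/2\}.
$$
Since $(1-\eta/2)\tau<1$, integrating and decreasing $c$ yields
$$
\|F\|_u\le Ce^{\Delta s-c|u|^2}\quad\text{for }|u|\ge\beta\mu.\tag{C.6}
$$

*Step 3: truncation.* Apply Cauchy's estimate to $t\mapsto F(tz)$ on $|t|=1+\eta/8$, using property 1. This gives
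$$
|F(z)-P(z)|\le C(1+\eta/8)^{-k}|z|\exp\{\Delta s+(1-\eta)(1+\eta/8)^2|z|^2/2\}.
$$
We have $(1-\eta)(1+\eta/8)^2\tau<1$ and $k\gg s$. Hence, uniformly for $|u|\le3R\mu$,
$$
|F(u)-P(u)|\le\|F-P\|_u\le(1+\eta/8)^{-k}e^{Cs}\le e^{-ck}.\tag{C.7}
$$
This is smaller than every fixed power of $1/M$.

*Step 4: the score.* Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give $\mathbb P(|\hat u_m-u_m|>R\mu)\le M^{-2}$ for large $R$. So, outside an event of probability $1/M$, all clients with $|u_m|\le R\mu$ are kept and all with $|u_m|>3R\mu$ are dropped. Since $U_m[\mathrm{id}]=\sqrt n\,\dot{\mathcal L}_m(\theta)$, we then have
$$
M\sqrt n\,|\Psi-\dot{\mathcal L}_{\rm or}|\le\Big|\sum_{m\notin\mathcal A}U_m[P-\mathrm{id}]+\sum_{m\in\mathcal A,\ |u_m|\le R\mu}U_m[P]\Big|+\sum_{R\mu<|u_m|\le3R\mu}|U_m[P]| .
$$
For large $R$, each term of the last sum has expectation at most $1/M$, by (C.4), (C.6) and (C.7).

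The terms of the first two sums are independent, and by (C.4)–(C.7) each has variance at most $Ce^{2(\Delta-c)s}$. A normal term has mean of norm at most $e^{-cs}|u_m|+e^{-ck}$, by property 3. An abnormal term has mean of norm at most $Ce^{-rs}$, by property 4. Separating the means from the centered sum proves (C.1) with (C.3).

*Step 5: conclusion.* For Theorem 2(a), decreasing $b$ only enlarges the class of models. We may thus assume $(\log M)/s=\kappa'$ for a constant $\kappa'\in(0,\kappa_*)$. Apply the construction with $\kappa=\kappa_*$, so that $\Delta=0$, and with $r\in(\kappa'/2,\kappa_*/2)$. Then $e_n=o(N^{-1/2})$, and Lemma 4 gives the oracle property.

For Theorem 3(a), use the given $\kappa$ and a positive $r\in(r_*(\kappa)-\varepsilon,r_*(\kappa))$. Since $\Delta-\kappa/2=-r_*(\kappa)$ and $r<\kappa/2$, both $e_n$ and $N^{-1/2}$ are $O(n^{-1/2}e^{-rs})$. Lemma 4 and $|\hat\theta_{\rm or}-\theta_0|=O_p(N^{-1/2})$ give the result. ∎

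## References

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Fuk, D. K. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

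Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

*Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates* (2026). arXiv:2612.13478.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* 25.

Wu, S., Wang, F., Gao, Y. and Wang, H. (2025). Adaptive decentralized federated learning for robust optimization. arXiv:2512.02852.

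Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*.

Zhang, S., Qian, C., Liu, X. and Zou, C. (2026). Toward exact convergence in Byzantine-robust decentralized learning: a statistical identification approach. arXiv:2604.10013.
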